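# Out-of-Distribution Generalization on Graphs without Identifying the Invariant Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning extracts a subgraph whose relation to the label is stable, and then predicts from it. To do so without environment labels, CIGA relies on an ordering: the invariant subgraph carries more information about the label than its complement. Once a graph has three conditionally independent pieces, this ordering no longer identifies the subgraph. We ask whether it protects predictions anyway. We prove that it does, for binary labels and for shifts that weaken, remove or reverse spurious correlations. Any positive gap in mutual information gives an advantage over chance that depends only on the gap. The error decays exponentially when the logarithms of the two residual entropies have any fixed ratio above one. When information is measured by Bhattacharyya distances $\beta_c>\beta_s$, the minimax error exponent is exactly $(\sqrt{\beta_c+\beta_s}-\sqrt{2\beta_s})^2$, and a sum-pooling predictor attains it. In contrast, fitting a classifier on a fixed subgraph can fail for every choice of the subgraph. Finally, for shifts that amplify correlations by a factor $\kappa$, the sharp threshold is $\beta_c/\beta_s=\kappa$.

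## 1 Introduction

Graph classifiers often rely on substructures whose correlation with the label changes after deployment. Chen et al. [1] model this by splitting a graph into an invariant subgraph $G_c$ and a spurious subgraph $G_s$. Their method, CIGA, searches for $G_c$ without environment labels. Its second variant distinguishes the two sides of the split through the constraint

$$I(G_s;Y)\le I(G_c;Y). \tag{1}$$

If the graph consists of two known pieces, a strict ordering tells us which piece to keep. With more pieces, many splits satisfy (1) and explain the training data equally well. Every piece may be spurious under one of them, so no piece is safe to keep. This leads to our question:

> *If the invariant subgraph is more informative than its complement but cannot be identified, can one still generalize out of distribution (OOD)?*

We show that one can, by applying (1) to the test graph. After a shift, some pieces behave as in the positive class and the others behave as in the negative class. The side containing $G_c$ is the more informative one, and it carries the true label. One graph does not reveal which pieces lie on each side. It does reveal enough to compare how much information the two sides carry.

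This gives a guarantee under the Shannon ordering (1), uniformly over the number of pieces and their distributions (Theorem 3.1). It also gives the exact minimax exponent under the Bhattacharyya ordering (Theorem 3.2) and the exact threshold for stronger shifts (Theorem 3.3). The predictors use only the pooled training distribution and the one graph being classified.

**Related Work.** Lin et al. [3] and Chen et al. [2] show that pooled data cannot identify invariant features in general, and add assumptions aimed at restoring identification. Recent work [4] uses the condition $G_s\perp Y\mid G_c$, which we do not assume. Other methods estimate the reliability of features from an unlabeled test sample [5, 6].

The closest mathematical work concerns robust testing. Optimal votes of unequal experts are well understood in the absence of shift [7]. The Byzantine detection results of [8, 9] and the contamination bounds of [10] concern identically distributed observations. Birgé's tests [11] allow unequal coordinates and arbitrary perturbations, but need a Hellinger radius below half the distance between the hypotheses. For a full reversal, this limits the spurious share of the summed squared Hellinger distance to one quarter. Our shifts are more structured, and we reach the threshold at which the two sides are equally informative. We know of no earlier guarantee from the Shannon ordering alone when the split is unidentifiable.

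| Result | Pieces | Shift | Limit on the unreliable part |
|---|---|---|---|
| Byzantine detection [9] | identical, sampled repeatedly | arbitrary | under half of the sensors |
| Hellinger-ball tests [11] | arbitrary | within a ball | under a quarter of the squared distance |
| Theorem 3.2 | arbitrary | up to reversal | under half of the Bhattacharyya distance |
| Theorem 3.1 | arbitrary | up to reversal | $I(G_s;Y)<I(G_c;Y)$ |

## 2 OOD Generalization through the Lens of Information Ordering

### 2.1 Problem Setup

The label $Y$ is uniform on $\{+,-\}$. A graph is recorded as a finite tuple of finite-valued units, such as edge indicators, attributes or motif counts. The subgraphs $G_c$ and $G_s$ are unknown complementary sub-tuples. As in the theory of [1], we work at the population level. Predictors may be randomized, and $R^e$ denotes the probability of error in environment $e$.

All information quantities refer to the pooled training distribution. Entropy and mutual information are measured in bits.

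### 2.2 Graph Generation Process

**Assumption 2.1 (Pooled training distribution).** $G_c\perp G_s\mid Y$.

This holds in the partially informative (PIIF) model of [1], where $G_s$ is generated from the label, the environment and independent noise.

If two partitions of the units each have mutually independent blocks given $Y$, then so does their common refinement. Hence there is a finest such partition. It is determined by the training distribution, and $G_c$ is a union of its blocks. We call the blocks *pieces* and denote them by $X_1,\dots,X_n$. Thus $G_c=X_A$ and $G_s=X_B$ for an unknown $A\subseteq[n]$ and $B=A^c$.

Let $p_i$ and $q_i$ be the laws of $X_i$ given $Y=+$ and $Y=-$. Put

$$\rho_i=\sum_x\sqrt{p_i(x)q_i(x)},\qquad \beta_i=-\ln\rho_i,\qquad \beta(D)=\sum_{i\in D}\beta_i,\qquad \ell(D)=-\ln H(Y\mid X_D).$$

Write $\beta_c,\ell_c$ for the values at $A$, write $\beta_s,\ell_s$ for the values at $B$, and let $T=\beta_c+\beta_s$. The learner knows $T$. The ordering (1) says that $\ell_s\le\ell_c$.

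We assume $0<\rho_i<1$. A piece with $\rho_i=1$ is uninformative and can be ignored. A piece with $\rho_i=0$ determines the label, so under a strict ordering it is invariant and solves the problem by itself. We also discard symbols with $p_i(x)=q_i(x)=0$.

**Definition 2.2 (Rerouted environment).** The pair $(Y,X_A)$ keeps its training law. For each $i\in B$ in turn, the environment chooses a sign, and $X_i$ is drawn afresh from $p_i$ or $q_i$ accordingly. The environment is *oblivious* if the signs depend only on $Y$ and on independent randomness. It is *adaptive* if they may also depend on all pieces generated earlier, including $X_A$.

Random signs remove the spurious correlation, and choosing $-Y$ for every sign reverses it. The signs may be arbitrarily dependent on one another. Adaptive environments let $G_s$ depend directly on $G_c$, as in the fully informative (FIIF) model of [1].

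### 2.3 Challenges of Predicting from an Unknown Split

**Does the ordering identify $G_c$?** Take three binary pieces that each equal $Y$ with probability $0.75$. Any one of them could be spurious, with accuracies $0.74$ and $0.76$ in two equally likely training environments. The three explanations have the same pooled distribution and the same size of $G_c$, and each satisfies (1) strictly. This is a three-piece version of the examples in [2, 3].

So the ordering cannot by itself support the identification claim of [1]. The intra-class term $I(\widehat G_c;\widetilde G_c\mid Y)$ of [1] does not help, since it is zero for graphs drawn independently given the label.

**Can a cautious choice of subgraph help?** It cannot in general, if the classifier is then fitted to the training distribution.

**Proposition 2.3 (Failure of selection followed by fitting).** For every $n\ge3$ there is a training distribution with $n$ pieces and the following property. For every $D\subseteq[n]$, there is a split with

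$$I(G_s;Y)\le 3/4,\qquad I(G_c;Y)\ge1-0.51^{\,n-2},$$

under whose reversal the training-optimal classifier on $X_D$ has risk at least $1/2$.

The case $D=[n]$ is population empirical risk minimization (ERM). The proof is in Section 4.

## 3 Information Ordering for OOD Generalization

### 3.1 Applying the Ordering at Test Time

Consider an oblivious environment, and condition on $Y$ and the signs. The test graph then has law

$$P_D=\bigotimes_{i\in D}p_i\otimes\bigotimes_{i\notin D}q_i,\qquad\text{where } D\supseteq A\text{ if }Y=+,\text{ and } D^c\supseteq A\text{ if }Y=-. \tag{2}$$

Adding pieces cannot reduce information. Under a strict ordering, therefore, $Y=+$ exactly when $\ell(D)>\ell(D^c)$.

Strictness is necessary. If a split and its swap are both admissible, their reversed environments differ only by a flip of $Y$. The two risks of any predictor then sum to one.

### 3.2 Prediction Framework

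**Scoring the pieces.** We normalize the bounded score used in $\rho$-estimation [12]:

$$\psi_i=\frac{\sqrt{p_i}-\sqrt{q_i}}{\sqrt{p_i}+\sqrt{q_i}},\qquad \xi_i=\frac{\psi_i-\mathbb E_{q_i}\psi_i}{2(1-\rho_i)}.$$

Under $P_D$, the variable $\xi_i(X_i)$ is an unbiased estimate of $\mathbf 1[i\in D]$. Hence $\widehat w=\sum_iw_i\xi_i(X_i)$ is an unbiased estimate of $w(D)=\sum_{i\in D}w_i$.

**The vote.** Predict the sign of $V=\sum_i\beta_i(\xi_i(X_i)-\tfrac12)$.

**The calibrated vote.** Suppose we know a bound $\beta_s\le b$, where $0<b<T/2$. Put $\theta=\sqrt{2b/T}$ and $\zeta_i=\rho_i^{2(1/\theta-1)}$. Let the positive function $h_i$ minimize the convex objective

$$\max\{\mathbb E_{p_i}h,\ \zeta_i\mathbb E_{q_i}h\}+\max\{\mathbb E_{q_i}h^{-1},\ \zeta_i\mathbb E_{p_i}h^{-1}\}. \tag{3}$$

Let $\Phi=\exp\sum_i\ln h_i(X_i)$. Predict $-$ with probability $\Phi/2$ if $\Phi\le1$, and with probability $1-1/(2\Phi)$ otherwise.

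**Split and compare.** Shannon information is not additive over pieces, so we use many weight vectors at once. Suppose $T\ge4^6$; for smaller $T$ this predictor is arbitrary. Call a piece *strong* if $\beta_i>T^{1/3}$ and *weak* otherwise. Put $\eta=T^{-1/6}$ and

$$\beta_i(\lambda)=-\ln\sum_{x:\,p_iq_i>0}p_i(x)^\lambda q_i(x)^{1-\lambda}.$$

Fix a grid in $[\eta,1-\eta]$, with at most $\eta^{-2}+1$ points, that comes within $\eta^2$ of every point of the interval. Let $W$ contain two kinds of vectors:

- for each grid point $\lambda$, the vector equal to $\beta_i(\lambda)/2$ on weak pieces and $0$ on strong pieces;
- for each set $F$ of strong pieces, the vector $(\beta_i\mathbf 1[i\in F])_i$.

Choose

$$\widehat D\in\arg\min_{D\subseteq[n]}\ \max_{w\in W}|w(D)-\widehat w|,$$

and predict $+$ exactly when $\ell(\widehat D)\ge\ell(\widehat D^{\,c})$. The estimate $\widehat D$ need not be close to $D$. Only the information on its two sides has to be accurate.

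### 3.3 Theoretical Analysis and Discussions

None of the predictors below depends on $A$ or on the test environment.

**Theorem 3.1 (The Shannon ordering suffices).** There are universal constants $c,C>0$ such that the following hold for every training distribution satisfying Assumption 2.1.

(i) For each $\gamma\in(0,1)$ there is a predictor such that, whenever $I(G_c;Y)-I(G_s;Y)\ge\gamma$, every oblivious environment has

$$R^e\le\tfrac12-\exp\!\big(-73\ln^5(8/\gamma)\big).$$

(ii) Whenever $\Delta=\ell_c-\ell_s\ge C(1+\ell_c)^{5/6}$, split and compare satisfies, in every oblivious environment,

$$R^e\le\exp(-c\,\Delta^2/\ell_c).$$

In particular, suppose $H(Y\mid G_c)\le H(Y\mid G_s)^{1+\varepsilon}$ for a fixed $\varepsilon>0$. As $H(Y\mid G_c)\to0$, the OOD risk then tends to zero as a power of $H(Y\mid G_c)$. This holds even if the spurious subgraph also becomes almost perfectly predictive in training.

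**Theorem 3.2 (Exact minimax exponent).** Let $0<b<T/2$ and $\mathcal E=(\sqrt T-\sqrt{2b})^2$.

(i) For every split with $\beta_s\le b$ and every adaptive environment, the calibrated vote has $R^e\le\frac12e^{-\mathcal E}$.

(ii) There is a training distribution with total distance $T$ on which every predictor has

$$R^e\ge\frac{e^{-\mathcal E}}{21\sqrt{1+2T}}$$

for some split with $\beta_s\le b$ and its reversal.

For $\kappa\ge1$, call an environment *$\kappa$-amplified* if it may draw each spurious piece from any probability distribution $\frac{1+m}2p_i+\frac{1-m}2q_i$ with $|m|\le\kappa$, choosing $m$ adaptively.

**Theorem 3.3 (Threshold for amplified shifts).**

(i) If $\beta_c>\kappa\beta_s$, then in every $\kappa$-amplified environment the vote satisfies

$$R^e\le\exp\Big(-\frac{(\beta_c-\kappa\beta_s)^2}{16(\beta_c+\kappa\beta_s)}\Big).$$

(ii) For every $\varepsilon>0$ there are training distributions with $T\to\infty$ on which every predictor has risk at least $\frac12-o(1)$, for some split with $\beta_c\ge(\kappa-\varepsilon)\beta_s$ and some $\kappa$-amplified environment.

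The proofs are in Appendices B–D.

**Discussions and implications.** If $G_c$ were known, the Bhattacharyya bound would give risk at most $\frac12e^{-\beta_c}$. Theorem 3.2 recovers this as $b\to0$, and quantifies the cost of not knowing the split. Its upper bound allows adaptive shifts while its lower bound uses oblivious ones, so both have the same worst-case exponent.

The model of [1] places no limit on how the spurious subgraph changes. Theorem 3.3(ii) shows that a limit is needed: no fixed ratio of information protects against all such shifts.

**Limitations.** We assume balanced binary labels, observed units and a known training distribution. The constant in Theorem 3.1(i) is extremely small. Its content is that the advantage does not depend on $n$ or on the pieces, and we do not claim its dependence on $\gamma$ is optimal. We give no efficient implementation of split and compare, and prove Theorem 3.1 only for oblivious environments.

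## 4 Case Studies

These examples are analytical; we report no experiments. Each can be realized on graphs by assigning a distinct connected motif to each nonzero value of each piece and taking the disjoint union.

**Overconfident pieces (proof of Proposition 2.3).** Let $X_i$ equal $0$, $Y$ and $-Y$ with probabilities $\frac12$, $\frac{1-\epsilon_i}2$ and $\frac{\epsilon_i}2$, where $\ln\frac{1-\epsilon_i}{\epsilon_i}=10\cdot2^i$. Then $\epsilon_i\le e^{-20}$ and $0.5<\rho_i<0.51$. The training-optimal classifier on $X_D$ is the sign of $\sum_{i\in D}2^iX_i$. It follows the nonzero piece with the largest index.

Let $B$ be a two-element set containing the largest $\min(2,|D|)$ indices of $D$, and reverse it. If $|D|\le2$, the test risk is one minus the training risk, so it is at least $\frac12$. Otherwise it is at least $\frac34(1-e^{-20})$. Both spurious pieces vanish with probability $\frac14$, so $I(G_s;Y)\le\frac34$. Lemma A.3 gives $H(Y\mid G_c)\le0.51^{n-2}$. ∎

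On the same distribution, the calibrated vote with $b=2\ln2$ has risk at most $e^{-(0.67-o(1))n}$ for every two-element $B$.

**The two orderings can disagree.** Let the invariant pieces be motifs that occur only when $Y=+$, with $\beta_c=3m$. Let each spurious piece either reveal $Y$ or be erased, with $\beta_s=4m$. Then $\ell_c=(6+o(1))m$ by Lemma A.1, while $\ell_s=4m$. Under reversal, the vote errs with probability tending to one by Lemma A.2. Split and compare has exponentially small error. So Theorem 3.1 does not follow from the Bhattacharyya results.

**The order of the Shannon exponent is optimal.** In the example of Appendix B.2, fix $\theta=\sqrt{2b/T}$ and let $T\to\infty$. Lemma A.1 gives $\ell_c\sim T$ and $\ell_s\sim\theta^2T$ for the splits used there. Since $(1-\theta)^2\le(1-\theta^2)^2$, every predictor has worst-case risk at least $\exp(-(1+o(1))\Delta^2/\ell_c)$.

## 5 Conclusions

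The information ordering behind CIGA does not identify the invariant subgraph, but it is enough for prediction under shifts up to full reversal. The threshold is sharp, and under the Bhattacharyya ordering so is the error exponent. Multiclass labels and finite-sample guarantees remain open.

# Appendix

## A Preliminaries

Let $p_D$ and $q_D$ be the training laws of $X_D$ given the two labels. Define

$$v(D)=\sum_x\min(p_D(x),q_D(x)),\qquad r(D)=-\ln v(D).$$

The first lemma collects standard inequalities.

**Lemma A.1.** For disjoint $D$ and $D'$:

(a) $\beta(D)\le r(D)\le2\beta(D)+\ln2$;

(b) $r(D)\le r(D\cup D')\le r(D)+r(D')$;

(c) $r(D)-\ln(2+2r(D))\le\ell(D)\le r(D)$.

*Proof.* For (a), use $\min(p,q)\le\sqrt{pq}$ and $(\sum\sqrt{pq})^2\le\sum\min(p,q)\sum\max(p,q)\le2v$.

For (b), the Bayes error $v/2$ cannot increase when pieces are added, and $\min(pp',qq')\ge\min(p,q)\min(p',q')$.

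For (c), the binary entropy satisfies $2\min(x,1-x)\le h_2(x)\le x\log_2(e/x)$. Together with Fano's inequality, this gives $v\le H(Y\mid X_D)\le h_2(v/2)\le v(2+2r)$. ∎

**Lemma A.2.** Put $d_i=1-\rho_i$. Then $\mathbb E_{p_i}\xi_i=1$ and $\mathbb E_{q_i}\xi_i=0$. Under either law, $\operatorname{Var}\xi_i\le1/(2d_i)$ and

$$\mathbb E\,e^{s\beta_i(\xi_i-\mathbb E\xi_i)}\le e^{s^2\beta_i}\qquad(|s|\le\tfrac12). \tag{4}$$

Consequently, if $0\le w_i\le\beta_i$ for all $i$ and $0\le t\le T$, then

$$P_D(|\widehat w-w(D)|\ge t)\le2e^{-t^2/(4T)}. \tag{5}$$

*Proof.* Drop the index. We have $\mathbb E_p\psi-\mathbb E_q\psi=\sum(\sqrt p-\sqrt q)^2=2d$, which gives the means. Also,

$$\mathbb E_p\psi^2\le2d,\qquad \mathbb E_p(1-\psi)^2=\sum\frac{4pq}{(\sqrt p+\sqrt q)^2}\le\rho.$$

The same bounds hold under $q$, with $1+\psi$ in place of $1-\psi$. Thus $\operatorname{Var}\psi\le\min(2d,\rho)\le3d\rho$. In particular, $\operatorname{Var}\xi\le1/(2d)$.

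Let $Z=\beta(\xi-\mathbb E\xi)$. Since $|\psi|\le1$ and $\beta/d\le1+\beta$, we have $|Z|\le1+\beta$ and $\mathbb EZ^2\le\frac34\beta(1+\beta)e^{-\beta}$. For $|s|\le\frac12$,

$$\mathbb Ee^{sZ}\le1+\tfrac{s^2}2e^{(1+\beta)/2}\,\mathbb EZ^2\le1+\tfrac38s^2\beta(1+\beta)e^{(1-\beta)/2}\le1+\tfrac34s^2\beta.$$

This proves (4). Applying (4) with parameters $\pm sw_i/\beta_i$, and then Markov's inequality with $s=t/(2T)$, gives (5). ∎

The next lemma is the spectral representation of the Jensen–Shannon kernel [13], applied to product distributions. Where $p_iq_i>0$, let $L_i=\ln(p_i/q_i)$. Define

$$\rho_i(t)=\sum_{p_iq_i>0}\sqrt{p_iq_i}\,e^{\mathrm itL_i},\qquad \omega(t)=\frac1{(\ln2)(1+4t^2)\cosh\pi t}.$$

**Lemma A.3.** The function $\omega$ is a probability density, and

$$H(Y\mid X_D)=\int_{\mathbb R}\omega(t)\prod_{i\in D}\rho_i(t)\,dt\le e^{-\beta(D)}.$$

Moreover, $|1-\rho_i(t)|\le(1+2|t|+4t^2)d_i$.

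*Proof.* We have $H(Y\mid X_D)=\sum_{p_Dq_D>0}\sqrt{p_Dq_D}\;k(\ln(p_D/q_D))$, where

$$k(L)=\frac{e^{L/2}\ln(1+e^{-L})+e^{-L/2}\ln(1+e^{L})}{2\ln2}.$$

Use the integral $\int_0^\infty x^{s-1}\ln(1+x)\,dx=\pi/(s\sin\pi s)$ at $s=-\frac12\pm\mathrm it$. It shows that the Fourier transform of $k$ is $2\pi\omega$. Fourier inversion gives the identity, and $k(0)=1$ gives $\int\omega=1$. The upper bound follows from $|\rho_i(t)|\le\rho_i$.

For the last claim, drop the index and write

$$1-\rho(t)=\sum_x\Big[\tfrac{p+q}2+\mathrm it(p-q)-\sqrt{pq}\,e^{\mathrm itL}\Big].$$

If $pq=0$, the summand has modulus at most $(1+2|t|)\cdot\frac12(\sqrt p-\sqrt q)^2$. Otherwise, with $y=L/2$, the summand equals

$$\sqrt{pq}\,\big[(\cosh y-1)+2\mathrm it(\sinh y-y)-(e^{2\mathrm ity}-1-2\mathrm ity)\big].$$

Now $|\sinh y-y|\le\cosh y-1$ and $|e^{2\mathrm ity}-1-2\mathrm ity|\le2t^2y^2\le4t^2(\cosh y-1)$. Finally, $\sqrt{pq}(\cosh y-1)=\frac12(\sqrt p-\sqrt q)^2$. Summing over $x$ proves the claim. ∎

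## B Proof for Theorem 3.2

### B.1 Proof for Theorem 3.2 (i)

Obtaining a test from a convex program and its Hellinger dual follows [14]. The main step here shows that Poisson counts of one-sided motifs are the worst case for (3).

**Lemma B.1.** The minimum in (3) is attained, and at a minimizer both maxima are at most $\rho_i^{1-\theta}$.

*Proof.* Drop the index. Since $\zeta>0$, the sublevel sets of (3) are compact, so a minimizer exists. Rescaling $h$ shows that the two maxima are equal at a minimizer. It therefore suffices to bound the minimum by $2\rho^{1-\theta}$.

*Step 1: duality.* For $u,u'\in[0,1]$, put

$$Q=(1-u)p+u\zeta q=:a_1p+a_2q,\qquad Q'=u'\zeta p+(1-u')q=:a_3p+a_4q.$$

The objective equals $\max_{u,u'}\sum(hQ+Q'/h)$. This sum is continuous, convex in $h$, and affine in $(u,u')$, which ranges over a compact convex set. By Sion's minimax theorem [15], we may exchange the infimum and the maximum. The minimum is thus $2\max_{u,u'}\sum\sqrt{QQ'}$. By continuity, it is enough to prove $\sum\sqrt{QQ'}\le\rho^{1-\theta}$ for $u,u'\in(0,1)$.

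*Step 2: reduction to one likelihood ratio.* Let $\alpha=\sqrt{a_1a_3}$, $\alpha'=\sqrt{a_2a_4}$ and $k=|\sqrt{a_1a_4}-\sqrt{a_2a_3}|$. Then $QQ'=(\alpha p+\alpha'q)^2+k^2pq$. Hence

$$\sum\sqrt{QQ'}=\alpha+\alpha'+\rho\,\mathbb E_\nu\phi(s), \tag{6}$$

where $\nu=\sqrt{pq}/\rho$, $s=\sqrt{q/p}$, and

$$\phi(s)=\sqrt{(\alpha/s+\alpha's)^2+k^2}-(\alpha/s+\alpha's)=k\tanh\Big(\tfrac12\operatorname{arsinh}\frac{ks}{\alpha+\alpha's^2}\Big).$$

The function $\phi$ is maximal at $s_*=\sqrt{\alpha/\alpha'}$. On $(0,s_*]$ it is a composition of nondecreasing concave functions. Also $\mathbb E_\nu s\le1/\rho$ and $\mathbb E_\nu s^{-1}\le1/\rho$.

We claim that $\mathbb E_\nu\phi(s)\le\phi(s_0)$ for some $s_0\in[\rho,1/\rho]$.

- If $s_*\in[\rho,1/\rho]$, take $s_0=s_*$.
- If $s_*>1/\rho$, the function $\phi(\min(s,s_*))$ is concave, nondecreasing and at least $\phi$. Jensen's inequality gives the claim with $s_0=1/\rho$.
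- If $s_*<\rho$, apply the same argument to $1/s$ and take $s_0=\rho$.

*Step 3: the Poisson pair.* Define $\lambda_\pm\ge0$ by $e^{-\lambda_+}=\rho/s_0$ and $e^{-\lambda_-}=\rho s_0$. Then $\lambda_++\lambda_-=2\beta$. On pairs $(N_+,N_-)$, let

$$p^*=\mathrm{Poi}(\lambda_+)\otimes\delta_0,\qquad q^*=\delta_0\otimes\mathrm{Poi}(\lambda_-).$$

Their only common atom is $(0,0)$, where $\sqrt{p^*q^*}=\rho$ and $\sqrt{q^*/p^*}=s_0$. By (6) and Step 2, replacing $(p,q)$ by $(p^*,q^*)$ cannot decrease $\sum\sqrt{QQ'}$.

Take $h^*=\theta^{N_+-N_-}$. Since $\zeta=e^{-(\lambda_++\lambda_-)(1/\theta-1)}$,

$$\mathbb E_{p^*}h^*=e^{-\lambda_+(1-\theta)},\qquad \zeta\,\mathbb E_{q^*}h^*=e^{-\lambda_+(1/\theta-1)}\le e^{-\lambda_+(1-\theta)}.$$

So $\sum h^*Q\le e^{-\lambda_+(1-\theta)}$ for the Poisson pair. Symmetrically, $\sum Q'/h^*\le e^{-\lambda_-(1-\theta)}$. The Cauchy–Schwarz inequality gives $\sum\sqrt{QQ'}\le e^{-\beta(1-\theta)}$. ∎

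Now condition on $Y=+$. By Lemma B.1, an invariant piece has $\mathbb Eh_i\le\rho_i^{1-\theta}$. A spurious piece has conditional expectation at most $\rho_i^{1-\theta}/\zeta_i$, whatever the past. Integrating out the pieces in reverse order gives

$$\mathbb E[\Phi\mid Y=+]\le\exp\big(-(1-\theta)T+2(1/\theta-1)b\big)=e^{-T(1-\theta)^2}=e^{-\mathcal E}.$$

Likewise, $\mathbb E[\Phi^{-1}\mid Y=-]\le e^{-\mathcal E}$. Because $\Phi+\Phi^{-1}\ge2$, the predictor outputs $-$ with probability at most $\Phi/2$, and outputs $+$ with probability at most $1/(2\Phi)$. ∎

### B.2 Proof for Theorem 3.2 (ii)

Take $m$ positive and $m$ negative motifs. Each motif appears with probability $\pi_m=1-e^{-T/m}$ under its own label, and never under the other. Each has $\beta_i=T/(2m)$. Let $k=\lfloor2bm/T\rfloor$, so that every $k$-element spurious set has $\beta_s\le b$.

Let $\mathbb Q_+$ be the law of the test graph given $Y=+$, when a uniformly random set of $k$ negative motifs is spurious and reversed. Define $\mathbb Q_-$ symmetrically. If a predictor has worst-case risk $R$, its error under each of these laws is at most $2R$.

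Under $\mathbb Q_+$, the positive and negative motif counts are independent, with laws $\mathrm{Bin}(m,\pi_m)$ and $\mathrm{Bin}(k,\pi_m)$. Under $\mathbb Q_-$ these laws are exchanged. Given the counts, the configuration is uniform in both cases. Thus $\mathbb Q_+$ and $\mathbb Q_-$ coincide on the event that the two counts are equal. It follows that

$$4R\ge\mathbb Q_+(\text{equal counts})\xrightarrow[m\to\infty]{}e^{-T-2b}I_0(x),\qquad x=2\sqrt{2bT}\le2T,$$

where $I_0(x)=\frac1\pi\int_0^\pi e^{x\cos\varphi}d\varphi$ is the modified Bessel function.

Restricting the integral to $\varphi\le(1+x)^{-1/2}$ gives $I_0(x)\ge e^{x-1/2}/(\pi\sqrt{1+x})$. Since $T+2b-x=\mathcal E$ and $4\pi\sqrt e<21$, the claim holds for large $m$. ∎

## C Proof for Theorem 3.1

Throughout, we condition on $Y$ and the signs, so that the graph has law $P_D$ as in (2).

### C.1 Proof for Theorem 3.1 (i)

Put $\Lambda=\ln(8/\gamma)>2$. The gap implies $H(Y\mid G_s)\ge\gamma$, so $\beta_s\le\Lambda$ by Lemma A.3.

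If $T\ge4\Lambda$, use the calibrated vote with $b=\Lambda$. Its risk is at most $\frac12e^{-(2-\sqrt2)^2\ln8}<\frac14$, which suffices.

Suppose instead that $T<4\Lambda$. We estimate the entropy difference of the two sides directly. Define

$$U_t=\prod_i\big[1-(1-\rho_i(t))\xi_i\big],\qquad U'_t=\prod_i\big[1-(1-\rho_i(t))(1-\xi_i)\big].$$

By independence, $\mathbb EU_t=\prod_{i\in D}\rho_i(t)$ and $\mathbb EU'_t=\prod_{i\notin D}\rho_i(t)$.

For $|t|\le\Lambda$, Lemma A.3 gives $|1-\rho_i(t)|\le6\Lambda^2d_i$. By Lemma A.2, each factor has second absolute moment at most $1+18\Lambda^4d_i\le e^{18\Lambda^4\beta_i}$. Hence

$$F=\operatorname{Re}\int_{-\Lambda}^{\Lambda}\omega(t)(U'_t-U_t)\,dt\qquad\text{satisfies}\qquad\mathbb EF^2\le4e^{72\Lambda^5}.$$

For $|t|\ge2$ we have $\omega(t)\le e^{-\pi|t|}$, so $\int_{|t|>\Lambda}\omega\le\gamma/8$. By Lemma A.3, $\mathbb EF$ is therefore within $\gamma/4$ of $H(Y\mid X_{D^c})-H(Y\mid X_D)$. By (2), this difference is at least $\gamma$ when $Y=+$, and at most $-\gamma$ when $Y=-$.

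Let $\bar F$ be $F$ clipped to $[-M,M]$, where $M=16e^{72\Lambda^5}/\gamma$. Then $\mathbb E|F-\bar F|\le\mathbb EF^2/M\le\gamma/4$, so $Y\cdot\mathbb E\bar F\ge\gamma/2$. Predict $+$ with probability $\frac12(1+\bar F/M)$. The probability of error is at most

$$\frac12-\frac{\gamma}{4M}=\frac12-e^{-2\Lambda-72\Lambda^5}\le\frac12-e^{-73\Lambda^5}.\qquad∎$$

### C.2 Proof for Theorem 3.1 (ii)

The predictor is a minimum-distance estimator in the sense of [16]. The main step shows that the numbers $w(D)$, $w\in W$, determine $\ell(D)$ up to $O(T^{5/6})$. Assume $T\ge4^6$. All implied constants are universal.

Each $\beta_i(\lambda)$ is concave and nonnegative on $[0,1]$, with $\beta_i(\frac12)=\beta_i$. Therefore

$$0\le\beta_i(\lambda)\le2\beta_i,\qquad-\frac{2\beta_i}{1-\lambda}\le\beta_i'(\lambda)\le\frac{2\beta_i}{\lambda}. \tag{7}$$

In particular, (5) applies to every $w\in W$. There are at most $T^{2/3}$ strong pieces, so $\ln(2|W|)\le2T^{2/3}$.

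For a set $J$ of weak pieces, put $\beta_J(\lambda)=\sum_{i\in J}\beta_i(\lambda)$ and

$$M_J(z)=\sum_x\min(e^zp_J(x),q_J(x)),\qquad\Gamma_J(z)=\min_{\lambda\in[\eta,1-\eta]}\big(\lambda z-\beta_J(\lambda)\big).$$

The following is a uniform version of the tilting bound of [17].

**Lemma C.1.** If $|z|\le Z:=2T+3$, then $\Gamma_J(z)-O(T^{5/6})\le\ln M_J(z)\le\Gamma_J(z)$.

*Proof.* The upper bound follows from $\min(a,a')\le a^\lambda a'^{\,1-\lambda}$.

For the lower bound, let $\lambda$ attain the minimum. Let $\nu\propto p_J^\lambda q_J^{1-\lambda}$, which is a product law. Put $S=z+\sum_{i\in J}L_i$ and $\chi(s)=\max(\lambda s,-(1-\lambda)s)$. Then $M_J(z)=e^{\Gamma_J(z)}\,\mathbb E_\nu e^{-\chi(S)}$. Since $\chi$ is 1-Lipschitz, Jensen's inequality gives

$$\ln M_J(z)\ge\Gamma_J(z)-\chi(\mathbb E_\nu S)-\sqrt{\operatorname{Var}_\nu S}.$$

The mean $\mathbb E_\nu S=z-\beta_J'(\lambda)$ is the derivative of the function being minimized. It is zero at an interior minimizer, nonnegative if $\lambda=\eta$, and nonpositive if $\lambda=1-\eta$. In each case, (7) gives

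$$\chi(\mathbb E_\nu S)\le\eta\Big(Z+\frac{2T}{1-\eta}\Big)=O(T^{5/6}).$$

For the variance, note that $\mathbb E_\nu e^{\pm\eta L_i}=e^{\beta_i(\lambda)-\beta_i(\lambda\pm\eta)}\le e^{2\beta_i}$. The function $x\mapsto\cosh\sqrt x$ is convex, so

$$\eta\sqrt{\mathbb E_\nu L_i^2}\le\operatorname{arcosh}(e^{2\beta_i})\le2\beta_i+2\sqrt{\beta_i}.$$

Weak pieces have $\beta_i\le T^{1/3}$. Hence $\operatorname{Var}_\nu S\le8\eta^{-2}\sum_{i\in J}\beta_i(1+\beta_i)\le16T^{5/3}$. ∎

**Lemma C.2.** If $|w(D)-w(D')|\le t$ for all $w\in W$, then

$$|\ell(D)-\ell(D')|\le4t+C_1T^{5/6}$$

for a universal constant $C_1$. The same bound holds for the complements.

*Proof.* Let $J$ and $J'$ be the weak parts of $D$ and $D'$, and let $F$ be the set of strong pieces they share. The strong pieces of $D\setminus D'$ define a vector in $W$, so their total distance is at most $t$. Lemma A.1(a, b) gives

$$r(D)\le r(J\cup F)+2t+\ln2,\qquad r(J'\cup F)\le r(D'). \tag{8}$$

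At grid points, $|\beta_J(\lambda)-\beta_{J'}(\lambda)|\le2t$. By (7), the difference is at most $2t+4\eta T$ throughout $[\eta,1-\eta]$. Lemma C.1 then gives

$$M_{J'}(z)\le e^{2t+O(T^{5/6})}M_J(z)\qquad(|z|\le Z). \tag{9}$$

Summing over the values $x$ of the pieces in $F$,

$$v(J'\cup F)=\sum_{x:\,p_Fq_F>0}q_F(x)M_{J'}(z_x),\qquad z_x=\ln\frac{p_F(x)}{q_F(x)},$$

and the same formula holds for $J$. The terms with $z_x>Z$ contribute at most $e^{-Z}$, since $q_F\le e^{-Z}p_F$ there and $M_{J'}\le1$. The terms with $z_x<-Z$ also contribute at most $e^{-Z}$, since $M_{J'}(z)\le e^z$.

By Lemma A.1(a), $v(J'\cup F)\ge\frac12e^{-2T}\ge10e^{-Z}$. So the terms with $|z_x|\le Z$ make up at least four fifths of the sum. Applying (9) to them gives

$$r(J\cup F)\le r(J'\cup F)+2t+O(T^{5/6}).$$

Combining this with (8) and exchanging $D$ and $D'$, we obtain $|r(D)-r(D')|\le4t+O(T^{5/6})$. By Lemma A.1(a, c), passing from $r$ to $\ell$ costs $O(\ln T)$. The complements satisfy the same hypothesis, because $w(D^c)=w([n])-w(D)$. ∎

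We now finish the proof. The hypothesis implies $\ell_c\ge\Delta\ge C$. By Lemma A.1,

$$\ell_c\le2T+\ln2,\qquad T\le r(A)+r(B)\le2\ell_c+2\ln(4+4T).$$

For large $C$, it follows that $T\ge4^6$, that $T\le3\ell_c$, and that $\Delta\ge(C/3)T^{5/6}$.

Set $t=\Delta/32\le T$. By (5), we have $|\widehat w-w(D)|\le t$ for all $w\in W$, except with probability at most

$$2|W|\,e^{-\Delta^2/(4096T)}\le e^{-\Delta^2/(8192T)}\le e^{-c\Delta^2/\ell_c},$$

provided $C$ is large enough.

On this event, the definition of $\widehat D$ gives $|w(\widehat D)-w(D)|\le2t$ for all $w\in W$. By Lemma C.2, the estimate $\ell(\widehat D)-\ell(\widehat D^{\,c})$ differs from $\ell(D)-\ell(D^c)$ by at most $16t+2C_1T^{5/6}$. This is less than $\Delta$ when $C>12C_1$. By (2), the true difference is at least $\Delta$ when $Y=+$, and at most $-\Delta$ when $Y=-$. The prediction is therefore correct. ∎

## D Proof for Theorem 3.3

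### D.1 Proof for Theorem 3.3 (i)

Condition on $Y=+$; the other case is symmetric. Fix $0<s\le\frac12$. Let $x_i$ and $y_i$ be the expectations of $e^{-s\beta_i(\xi_i-1/2)}$ under $p_i$ and $q_i$. Jensen's inequality and (4) give

$$e^{-s\beta_i/2}\le x_i\le e^{\beta_i(-s/2+s^2)}\le1\le y_i\le e^{\beta_i(s/2+s^2)}.$$

Put $u=(1+\kappa)/2$, so that $1\le u\le\kappa$. For a spurious piece, the corresponding conditional expectation is at most

$$uy_i-(u-1)x_i\le y_i^ux_i^{1-u}\le e^{\kappa\beta_i(s/2+s^2)},$$

where the first step is Bernoulli's inequality. Therefore

$$\Pr(V\le0\mid Y=+)\le\exp\Big(-\frac s2(\beta_c-\kappa\beta_s)+s^2(\beta_c+\kappa\beta_s)\Big).$$

Taking $s=(\beta_c-\kappa\beta_s)/(4(\beta_c+\kappa\beta_s))$ proves the bound. ∎

### D.2 Proof for Theorem 3.3 (ii)

Take $n$ identical pieces $X_i\in\{\pm1\}$ with $\mathbb E[X_i\mid Y]=\delta Y$, where $\delta=1/(2\kappa)$. Place each index in $B$ independently with probability $1/(1+\kappa)$. At test time, draw the spurious pieces independently with conditional mean $-\kappa\delta Y$. This environment is $\kappa$-amplified.

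After averaging over $B$, the pieces are independent fair signs under either label. Every predictor thus has average risk $\frac12$. With probability $1-o(1)$ we have $|A|\ge(\kappa-\varepsilon)|B|$, which is the condition $\beta_c\ge(\kappa-\varepsilon)\beta_s$. Some split satisfying it therefore has risk at least $\frac12-o(1)$. ∎
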